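\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\let\al\alpha
\let\de\delta
\let\ep\varepsilon
\let\le\leqslant
\let\ge\geqslant
\newcommand\D{\mathbb D}
\newcommand\E{\mathbb E}
\newcommand\prob{\mathbb P}
\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\FF{\mathcal F}
\newcommand\HH{H^{mm}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Two-parameter asymptotics of $mm$-entropy\\ of a stable L\'evy process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $mm$-entropy $\HH(\ep,\de)$ of an $\al$-stable L\'evy process in Skorokhod space when both the radius $\ep$ and the uncovered mass $\de$ vary. For strictly stable processes with $\al<1$ we find its exact first-order asymptotics as $\ep\to0$, for all $\de$ bounded away from one. The order $\ep^{-\al}|\ln\ep|$, obtained by Khamzin and Lifshits for fixed $\de$, persists if and only if $|\ln\de|=O(\ep^{-\al})$. For all $0<\al<2$, except for asymmetric Cauchy processes, we show that for fixed $\ep\le1$ and $\de\to0$ the difference $\HH(\ep,\de)-|\ln\de|/\al$ is equivalent to $c(\ep)|\ln\de|^{(1+\al)/(2+\al)}$. The constant is explicit and depends on the skewness of the process.
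\end{abstract}

\section{Introduction}

\subsection{$mm$-entropy and its two parameters}

Let $(\mathcal X,\rho)$ be a metric space with a Borel probability measure $P$. Write $N^{mm}(\ep,\de)$ for the least number of closed balls of radius $\ep$ whose union has measure at least $1-\de$. The function
\[
  \HH(\ep,\de):=\ln N^{mm}(\ep,\de)
\]
is the \emph{$mm$-entropy} of $(\mathcal X,\rho,P)$. It goes back to C.\,Shannon \cite[Appendix 7]{Shannon}. See \cite{PosRod} for a closely related notion in data compression and \cite{VerVepZat} for applications in ergodic theory.

A.M.\,Vershik and M.A.\,Lifshits \cite{VerLif} evaluated the $mm$-entropy of Gaussian measures. V.O.\,Khamzin and M.A.\,Lifshits \cite{KL} turned to $\al$-stable L\'evy processes in Skorokhod space. For $\al<1$ and \emph{fixed} $\de$ they proved that
\begin{equation}\label{KL}
  \HH(\ep,\de)\asymp \ep^{-\al}|\ln\ep|,\qquad \ep\to0 .
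\end{equation}
In \cite[Section 5.2]{KL} they ask what happens when $\de$ tends to zero as well. They predict that the plane of parameters splits into zones with different asymptotics, and announce future work on the subject, which we have not seen.

In this article we determine how far \eqref{KL} extends and describe the zones that lie beyond it. In these zones the entropy is governed by paths whose jumps are unusually numerous, unusually large, or both.

Much more is known when the approximation error is averaged. K.\,Kazi \cite{Kazi} studied the information-theoretic $\ep$-entropy of stable processes. F.\,Aurzada and S.\,Dereich \cite{AD} found the order of coding errors in $L^p$-norms for a wide class of L\'evy processes. In their work with M.\,Scheutzow and C.\,Vormoor \cite{ADSV} on processes with finitely many jumps, the quantization error is determined by paths with atypically many jumps, an effect that we also meet below. For memoryless sources with a finite alphabet, covering up to an exponentially small mass is described by K.\,Marton's exponent \cite{Marton}. These results do not apply to the covering problem considered here.

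\subsection{The process and the space}

Let $0<\al<2$ and
\[
  X(t)=at+S(t),
\]
where $a\in\R$ and $S$ is a strictly $\al$-stable L\'evy process. Its L\'evy measure $\nu$ has density $d_1u^{-1-\al}$ for $u>0$ and $d_2|u|^{-1-\al}$ for $u<0$, where $d_1,d_2\ge0$ and $d_1+d_2>0$. For $\al<1$ the process $S$ is the sum of its jumps, and we are in the setting of \cite{KL}. For $\al=1$ strict stability forces $d_1=d_2$, so asymmetric Cauchy processes are excluded throughout. Put
\[
  G(r):=\nu\{|u|>r\}=\frac{d_1+d_2}{\al}\,r^{-\al},
  \qquad
  D:=d_1^{1/(1+\al)}+d_2^{1/(1+\al)} .
\]

The space $\D$ of c\`adl\`ag functions on $[0,1]$ carries the Skorokhod distance
\[
  \rho(f,g):=\inf_{\psi}\max\big\{\|f-g\circ\psi\|_\infty,\ \|\psi-\mathrm{id}\|_\infty\big\},
\]
where $\psi$ runs over the \emph{time changes}, i.e.\ the increasing homeomorphisms of $[0,1]$. From now on $\HH$ is the $mm$-entropy of $(\D,\rho)$ with the distribution of $X$.

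\subsection{The main results}

We write
\[
  L:=|\ln\de| .
\]
All asymptotic relations are understood along an arbitrary sequence of pairs $(\ep,\de)$ such that $0<\ep\le1$ and $\limsup\de<1$. The process is fixed.

Let $I(y):=y\ln y-y+1$. For $x\ge0$ let $\varphi(x)$ be the root of $I(y)=x$ in $[1,\infty)$. Thus $\varphi$ is continuous, $\varphi(0)=1$ and $\varphi(\infty)=\infty$.

\begin{theorem}\label{th1}
Let $\al<1$ and $\ep\to0$.
\begin{enumerate}
\item[\rm(i)] If $a=0$ and $L=O(\ep^{-\al})$, then
\[
  \HH(\ep,\de)\sim(1-\al)\,G(2\ep)\,\varphi\Big(\frac{L}{G(2\ep)}\Big)\,|\ln\ep| .
\]
\item[\rm(ii)] If $L\ep^{\al}\to\infty$, then for every $a$
\begin{equation}\label{first}
  \HH(\ep,\de)\sim L\,\max\Big\{\frac1\al,\ \frac{-\ln(\ep L)}{\ln(\ep^\al L)}\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

For example, let $L=\ep^{-\gamma}$. Then $\HH/L$ tends to $(1-\gamma)/(\gamma-\al)$ for $\al<\gamma\le 2\al/(1+\al)$, and to $1/\al$ for all larger $\gamma$.

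The term $L/\al$ is already the cost of describing a single jump of size $\de^{-1/\al}$. It is therefore natural to subtract it and to study
\[
  R(\ep,\de):=\HH(\ep,\de)-\frac L\al .
\]
This difference has one more transition, at $L\asymp\ep^{-\beta}$, where
\[
  \beta:=\max\Big\{\al,\frac2{1+\al}\Big\}.
\]
Put
\begin{equation}\label{defK}
  K:=\Big[\Big(\frac{DL}{\al}\Big)^{1+\al}(2\ep)^{-\al}\Big]^{1/(2+\al)},
\end{equation}
and, for $\al<1$,
\[
  M:=D\,(2\ep)^{-2\al/(1+\al)},\qquad \ell:=\frac{1-\al}{1+\al}\,\ln\frac1{2\ep}.
\]
When $\al<1$, $\ep$ is small and $L\ep^\al$ is large, define $\theta\in(0,\al)$ and $\kappa$ by
\begin{equation}\label{deftheta}
  \kappa=\frac{Me^{-\theta\ell}}{\theta},\qquad
  L=\kappa\Big(\frac\al\theta+(\al-\theta)\ell\Big).
\end{equation}
The solution exists and is unique, see Lemma \ref{l:theta}.

\begin{theorem}\label{th2}
\begin{enumerate}
\item[\rm(i)] Let $\al<1$, $a=0$, $L\ep^\al\to\infty$ and $L\ep^\beta\to0$. Then
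\begin{equation}\label{second1}
  R(\ep,\de)\sim\frac{1+\al}{\al}\,\kappa\,(2+\theta\ell).
\end{equation}
If, in addition, $L/(M\ell^2)\to\infty$, this becomes
\begin{equation}\label{second2}
  R(\ep,\de)\sim\frac{2(1+\al)}{\al}\,\Big(\frac{DL}{\al}\Big)^{1/2}(2\ep)^{-\al/(1+\al)} .
\end{equation}
\item[\rm(ii)] Let $0<\al<2$, $a\in\R$ and $L\ep^\beta\to\infty$; the radius $\ep$ may be fixed. Then
\begin{equation}\label{second3}
  R(\ep,\de)\sim\frac{2+\al}{\al}\,K .
\end{equation}
\item[\rm(iii)] Let $a\in\R$ and $\ep\to0$. If $\al<1$ and $L\asymp\ep^{-\beta}$, then $R(\ep,\de)\asymp\ep^{-1}$. If $\al\ge1$ and $L=O(\ep^{-\al})$, then $\HH(\ep,\de)\asymp\ep^{-\al}$.
\end{enumerate}
\end{theorem}

In the proofs, $\kappa$ and $K$ appear as the numbers of large jumps of the paths that are hardest to cover. For $\al<1$ the transition at $L\asymp\ep^{-\beta}$ occurs when this number reaches $1/\ep$. After that, a ball of radius $\ep$ no longer resolves the instants of individual jumps.

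\begin{corollary}\label{cor1}
Let $\al<1$, $a\in\R$ and $\ep\to0$. The estimate \eqref{KL} holds if and only if $|\ln\de|=O(\ep^{-\al})$.
\end{corollary}

Theorem \ref{th1} involves only $\al$ and $d_1+d_2$, whereas Theorem \ref{th2} detects the skewness through $D$. This makes $mm$-entropy a complete invariant in the following class.

\begin{corollary}\label{cor2}
Two strictly stable processes $X,X'$ with indices less than one have the same function $\HH(\cdot,\cdot)$ if and only if $X'$ is distributed as $X$ or as $-X$.
\end{corollary}

We borrow two devices from earlier work. Matching the large jumps of a path with those of the center of a ball is taken from \cite{KL}. Approximation along successive exit times is used in \cite{AD} and \cite{KL}. To reach the exact second term we combine them with a volume bound for an explicit set of rare paths, and with a R\'enyi sum whose exponent may approach the point of divergence $1/(1+\al)$.

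Section \ref{s:lower} contains the lower bounds. In Section \ref{s:upper} we derive the upper bounds from three lemmas and finish the proofs of the results above. The lemmas are proved in Section \ref{s:lemmas}, and Section \ref{s:further} lists what remains open.

We write $\Delta f(t)=f(t)-f(t-)$. By $X_r$ we denote the process obtained from $X$ by subtracting all jumps of modulus greater than $r$; it is independent of the subtracted jumps. The letters $c,C$ stand for positive constants not depending on $\ep$ and $\de$. An auxiliary parameter $\eta\in(0,1/3)$ is kept fixed during each passage to the limit, and constants may depend on it.

\section{The lower bounds for $mm$-entropy}\label{s:lower}

We use two simple facts. First, if $A$ is an event such that $\prob(A\cap\{X\in B\})\le p$ for every closed ball $B$ of radius $\ep$, then
\begin{equation}\label{mass}
  N^{mm}(\ep,\de)\ge\frac{\prob(A)-\de}{p}.
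\end{equation}
Second, if $\rho(f,g)<\ep'$, then some time change $\psi$ satisfies, for all $t$,
\begin{equation}\label{match}
\begin{gathered}
  |\psi(t)-t|\le\ep',\qquad |f(t)-g(\psi(t))|\le\ep',\\
  |\Delta f(t)-\Delta g(\psi(t))|\le2\ep' .
\end{gathered}
\end{equation}

\subsection{Paths with many large jumps}

Let $b:=c_0\ep$, where $c_0:=6/\min\{d_i^{1/(1+\al)}:d_i>0\}$. For an integer $k\ge1$ and $T>0$ put
\begin{equation}\label{defJ}
  J(k,T):=\ln\frac{D^kT^{k-1}}{2\al\,k!\,(k-1)!}
  =k\ln\frac{e^2DT}{k^2}-\ln T+O(1).
\end{equation}
The last equality is Stirling's formula and is uniform in $k$ and $T$. The following bound is non-asymptotic and holds for all $\al$ and $a$.

\begin{lemma}\label{l:lower}
Assume that
\begin{equation}\label{budget}
  F(T):=G(\ep)+\al(T+k\ln b)-J(k,T)\le L .
\end{equation}
Then
\begin{equation}\label{gain}
  R(\ep,\de)\ge\frac{1+\al}{\al}J(k,T)-\frac{G(\ep)}{\al}
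  +k\ln\frac1{2\ep}+\max\Big\{k\ln\frac1{2\ep},\,\ln k!\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $b_i:=b\,d_i^{1/(1+\al)}$ and $U:=(b_1,\infty)\cup(-\infty,-b_2)$, where a half-line with $d_i=0$ is omitted. Then $|u|>6\ep$ on $U$. For $u\in U$ put $\chi(u):=\ln(|u|/b_i)$, with $i=1$ for $u>0$ and $i=2$ for $u<0$. The thresholds are chosen so that on both half-lines the density of $\nu$ equals
\begin{equation}\label{density}
  b^{-1-\al}e^{-(1+\al)\chi(u)} .
\end{equation}
The image of $\nu|_U$ under $\chi$ is the measure $Db^{-\al}e^{-\al v}dv$ on $(0,\infty)$.

Let $A_T$ be the event that $X$ has exactly $k$ jumps of modulus greater than $\ep$, that their sizes $u_1,\dots,u_k$ belong to $U$, and that $\sum_j\chi(u_j)\ge T$. Then
\begin{equation}\label{probA}
  \prob(A_T)=e^{-G(\ep)}\frac{(Db^{-\al})^k}{k!}\int_T^\infty\frac{v^{k-1}e^{-\al v}}{(k-1)!}\,dv\ge2e^{-F(T)} .
\end{equation}

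Consider a ball $B$ of radius $\ep$ with center $g$, and a path $f\in B$ on which $A_T$ occurs. Let $t_1<\dots<t_k$ be the instants of its jumps $u_1,\dots,u_k$. The path $f$ has no jumps with modulus in $(\ep,6\ep]$. Applying \eqref{match} with $\ep<\ep'<5\ep/4$, we see that $g$ has exactly $k$ jumps of modulus greater than $7\ep/2$, at instants $s_1<\dots<s_k$, and that $\psi(t_j)=s_j$. The instants $s_j$ depend on $g$ only. Letting $\ep'\downarrow\ep$ gives
\[
  |t_j-s_j|\le\ep,\qquad |X_\ep(t_j)+u_1+\dots+u_j-g(s_j)|\le\ep,\qquad j\le k .
\]
Fix $X_\ep$. The admissible vectors $(t_j)$ fill a volume at most $\min\{(2\ep)^k,1/k!\}$. For each of them the admissible vectors $(u_j)$ fill a volume at most $(2\ep)^k$. The joint density of $(t_j,u_j)_{j\le k}$ is $e^{-G(\ep)}$ times the product of the densities \eqref{density}. Hence
\begin{equation}\label{probAB}
  \prob(A_T\cap\{X\in B\})\le e^{-G(\ep)-(1+\al)(T+k\ln b)}\,V,
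\end{equation}
where $V:=(2\ep)^k\min\{(2\ep)^k,1/k!\}$.

The function $F$ is continuous and tends to infinity with $T$. By \eqref{budget} there is $T'\ge T$ with $F(T')=L$. Using \eqref{mass}, \eqref{probA} and \eqref{probAB} for $A_{T'}$, we get
\begin{align*}
  \HH(\ep,\de)&\ge-L+G(\ep)+(1+\al)(T'+k\ln b)-\ln V\\
  &=\frac L\al-\frac{G(\ep)}\al+\frac{1+\al}{\al}J(k,T')-\ln V .
\end{align*}
Since $J(k,T')\ge J(k,T)$, the lemma follows.
\end{proof}

\subsection{Lower bounds in Theorem \ref{th2}}

\begin{lemma}\label{l:theta}
Let $\al<1$, $L\ep^\al\to\infty$ and $L\ep^\beta\to0$. Then $\ep\to0$, and eventually \eqref{deftheta} has a unique solution. With $w:=\al/\theta+(\al-\theta)\ell$ we have
\[
  w\to\infty,\qquad \kappa\ep^\al\to\infty,\qquad \kappa\ep\to0 .
\]
\end{lemma}

\begin{proof}
The first claim holds because $\beta>\al$. Since $Me^{-\al\ell}=D(2\ep)^{-\al}$,
\begin{equation}\label{kappa}
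  \kappa=D(2\ep)^{-\al}\,\theta^{-1}e^{(\al-\theta)\ell}.
\end{equation}
As $\theta$ runs over $(0,\al)$, the product $\kappa w$ decreases continuously and strictly from infinity to $D(2\ep)^{-\al}/\al$. This gives existence and uniqueness. By \eqref{kappa},
\[
  cw\le\kappa\ep^\al\le Cwe^w .
\]
So $L\ep^\al=\kappa w\ep^\al\to\infty$ implies $w\to\infty$, and then $\kappa\ep^\al\to\infty$. Finally, $\kappa^2\le M\kappa/\theta\le ML/\al=o(\ep^{-2})$.
\end{proof}

\emph{Part (i).} Apply Lemma \ref{l:lower} with $k=\lfloor(1-\eta)\kappa\rfloor$ and $T=k/\theta$. We have $1\le T\le L/\al$, so Lemma \ref{l:theta} gives $\ln T=o(k)$ and $G(\ep)=o(k)$. By \eqref{defJ} and \eqref{kappa},
\[
  F(T)=k\Big(\frac\al\theta+\ln\frac{b^\al\theta k}{e^2D}+o(1)\Big)
  =k\,(w+O(1))=(1-\eta+o(1))L .
\]
Thus \eqref{budget} eventually holds. Taking the first term of the maximum in \eqref{gain}, we obtain
\[
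  R(\ep,\de)\ge\frac{1+\al}{\al}\,k\ln\frac{e^2M}{\theta k}-o(k)
  \ge\frac{1+\al}{\al}\,k\,(2+\theta\ell)-o(k).
\]
Letting $\eta\to0$ gives the lower bound in \eqref{second1}.
\medskip

\emph{Part (ii), and part (iii) for $\al<1$.} Here we need only $x:=L\ep^\al\to\infty$. By \eqref{defK},
\begin{equation}\label{sizeK}
  \frac KL\asymp x^{-\frac1{2+\al}},\qquad
  K\ep^\al\asymp x^{\frac{1+\al}{2+\al}},\qquad
  K\ep\asymp\big(L\ep^{\frac2{1+\al}}\big)^{\frac{1+\al}{2+\al}} .
\end{equation}
Take $k=\lceil K\rceil$ and $T=(1-\eta)L/\al$. Then $G(\ep)=o(k)$. Also $\ln T=o(k)$, because $K\ge cL^{(1+\al)/(2+\al)}$. Since $b^\al k^2/T\asymp x^{\al/(2+\al)}$,
\[
  F(T)=(1-\eta)L+O(K\ln x)=(1-\eta+o(1))L,
\]
and \eqref{budget} eventually holds. Now take the second term of the maximum in \eqref{gain} and use $k!\ge(k/e)^k$:
\begin{align*}
  R(\ep,\de)&\ge\frac{1+\al}{\al}\,k\ln\frac{e^2DT}{k^2}+k\ln\frac{k}{2e\ep}-o(k)\\
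  &=K\Big(\frac{2+\al}{\al}+\frac{1+\al}{\al}\ln(1-\eta)+o(1)\Big).
\end{align*}
Letting $\eta\to0$ gives the lower bound in \eqref{second3}. If $\al<1$ and $L\asymp\ep^{-\beta}$, then $K\asymp\ep^{-1}$, and we get the lower bound in (iii).
\medskip

\emph{Part (iii) for $\al\ge1$.} Let $k$ and $k'$ count the jumps of $X$ of modulus greater than $100\ep$ and $95\ep$, respectively. The event
\[
  A:=\{k\ge G(100\ep)/2,\ k'\le2k\}
\]
has probability tending to one. Condition on $X_{100\ep}$ and on the instants of the $k$ large jumps; these data determine $A$. The sizes of the large jumps are then independent, with density at most $1/(50\ep)$.

Suppose that $A$ occurs and that the ball of radius $\ep$ with center $g$ contains a path compatible with the conditioning. Use \eqref{match} with $\ep'=5\ep/4$. It shows that $g$ has at most $2k$ jumps of modulus greater than $97.5\ep$. For every compatible path in the ball, the $k$ large jumps are matched, in their order, with $k$ of these jumps of $g$. There are at most $4^k$ such matchings. Each matching confines the size of every large jump, given the preceding ones, to an interval of length $5\ep/2$. The conditional probability of the ball is therefore at most $4^k20^{-k}=5^{-k}$, and \eqref{mass} yields $\HH(\ep,\de)\ge c\ep^{-\al}$.

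\subsection{Lower bound in Theorem \ref{th1}(i)}\label{ss:lower1}

Put $\lambda:=G(2\ep)$. Passing to subsequences, we may assume that $L/\lambda\to x\in[0,\infty)$. Divide $[0,1]$ into
\[
  m_0:=\lceil\ep^{-\al}|\ln\ep|^{1/2}\rceil
\]
equal intervals, called \emph{blocks}. They are closed on the left and, except for the last one, open on the right.

Fix $0<y<\varphi(x)$, with $y>1$ if $x>0$. Call a jump \emph{large} if its modulus exceeds $(2+\eta)\ep$. The number $N$ of large jumps is Poisson with mean $\gamma\lambda$, where $\gamma=(1+\eta/2)^{-\al}$. Let $A_0:=\{y\lambda\le N\le(y+2)\lambda\}$. For small $\eta$,
\begin{equation}\label{A0}
  \limsup\frac{\de}{\prob(A_0)}<1 .
\end{equation}
Indeed, if $x=0$, take $\eta$ such that $\gamma>y$; then $\prob(A_0)\to1$. If $x>0$, take $\eta$ such that $\gamma I(y/\gamma)<x$ and use
\[
  \prob(N=\lceil y\lambda\rceil)=\exp\{-\lambda(\gamma I(y/\gamma)+o(1))\}.
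\]

Call a large jump \emph{isolated} if its block contains no other large jump and the oscillation of $X_{(2+\eta)\ep}$ on this block is at most $\eta\ep$. Since $\al<1$ and $a=0$, the expected variation of $X_{(2+\eta)\ep}$ on a block is $O(\ep^{1-\al}/m_0)=o(\ep)$. Moreover, $N=o(m_0)$ on $A_0$. Hence the expected proportion of non-isolated jumps among the large ones, given $A_0$, tends to zero. Let $A\subset A_0$ be the event that this proportion is at most $\eta$. By Markov's inequality $\prob(A)\sim\prob(A_0)$.

Condition on $X_{(2+\eta)\ep}$, on $N$, and on the sizes and blocks of the large jumps, listed in random order. These data determine $A$. The instants of the large jumps are conditionally independent and uniform in their blocks.

Let $f,f'$ be two paths with the same data that lie in one ball of radius $\ep$, so that $\rho(f,f')\le2\ep$. Let an isolated jump of size $u$ occur at $t$ in $f$ and at $t'\ge t$ in $f'$. We claim that $t'-t\le4\ep$. Otherwise put $v=(t+t')/2$ and apply \eqref{match} to $f,f'$ with $\ep'$ slightly greater than $2\ep$. Then $\psi(v)\in(t,t')$, and hence
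\[
  |f(v)-f'(\psi(v))|\ge|u|-\eta\ep>\ep',
\]
a contradiction.

So a ball confines the instant of each isolated jump to an interval of length $4\ep$, and \eqref{mass} applies with $p=\prob(A)(4\ep m_0)^{(1-\eta)y\lambda}$. In view of \eqref{A0},
\[
  \HH(\ep,\de)\ge(1-\eta)\,y\lambda\,(1-\al)|\ln\ep|\,(1+o(1)).
\]
It remains to let $\eta\to0$ and $y\uparrow\varphi(x)$.

\section{The upper bounds for $mm$-entropy}\label{s:upper}

\subsection{A code and three lemmas}

Extend $X$ to $[0,\infty)$, let $(\FF_t)$ be its usual filtration, and take $0<r\le h$. Put $\tau_0:=0$ and
\[
  \tau_j:=\inf\{t>\tau_{j-1}:|X(t)-X(\tau_{j-1})|>r\},\qquad \sigma_j:=\tau_j-\tau_{j-1}.
\]
The variables $\sigma_j$ are i.i.d., positive and finite. Let $n:=\max\{j:\tau_j\le1\}$. Round the values of the process by setting
\[
  q_j:=\lfloor X(\tau_j)/h+1/2\rfloor,\qquad z_j:=q_j-q_{j-1},
\]
and let $Y(t):=hq_j$ for $\tau_j\le t<\tau_{j+1}$. Then
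\begin{equation}\label{XY}
  \|X-Y\|_\infty\le r+h/2 .
\end{equation}
Divide $[0,1]$ into $m>1/(2\ep)$ equal intervals, called \emph{cells}.

The first lemma estimates the probability of a given sequence of steps. For $z\in\Z$ define
\[
  \pi(z):=\begin{cases}
  \Lambda:=C_0\,(r^{-\al}+|a|r^{-1}),&|z|\le2,\\
  d_1h^{-\al}(z-2)^{-1-\al},&z\ge3,\\
  d_2h^{-\al}(|z|-2)^{-1-\al},&z\le-3 .
  \end{cases}
\]

\begin{lemma}\label{l:words}
Almost surely no $\tau_j$, $j\ge1$, is an endpoint of a cell. There is $C_0=C_0(\al,d_1,d_2)$ such that for all $k\ge1$, $t>0$ and $v_1,\dots,v_k\in\Z$
\begin{gather}
  \prob(\tau_k\le t)\le\frac{(\Lambda t)^k}{k!},\label{word0}\\
  \prob(\tau_k\le1,\ z_j=v_j\text{ for }j\le k)\le\frac1{k!}\prod_{j\le k}\pi(v_j).\label{word1}
\end{gather}
If $\al<1$ and $a=0$, then also, for any cells $Q_1,\dots,Q_k$,
\begin{equation}\label{word2}
  \prob(\tau_j\in Q_j,\ z_j=v_j\text{ for }j\le k)\le\prod_{j\le k}\frac{\pi(v_j)}m .
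\end{equation}
\end{lemma}

The second lemma shows that positions inside a cell need not be recorded.

\begin{lemma}\label{l:time}
To every finite set $\mathcal T$ of interior points of cells one can assign a time change $\psi$ with the following properties: it fixes the endpoints of all cells, $\|\psi-\mathrm{id}\|_\infty\le\ep$, and the set $\psi(\mathcal T)$ depends only on the number of points of $\mathcal T$ in each cell.
\end{lemma}

The third lemma is a form of the classical R\'enyi bound for fixed-length source coding, cf.\ \cite{CK}.

\begin{lemma}\label{l:renyi}
Let $0<\vartheta<\al$ and $s:=(1+\vartheta)/(1+\al)$. Let $W$ be a random element of a countable set, and assume that $Z:=\sum_{\omega}\prob(W=\omega)^s$ is finite. Then there is a finite set $\mathcal W$ such that $\prob(W\notin\mathcal W)\le\de$ and
\[
  \ln|\mathcal W|\le\frac L\al+\frac{1+\al}{\al-\vartheta}\Big(\frac{\vartheta L}{\al}+\ln Z\Big).
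\]
\end{lemma}

With $s$ as in this lemma, the bound $\sum_{j\ge1}j^{-1-\vartheta}\le1+1/\vartheta$ gives
\begin{equation}\label{Pi}
  \Pi:=\sum_{z\in\Z}\pi(z)^s\le5\Lambda^s+(d_1^s+d_2^s)\,h^{-\al s}\Big(1+\frac1\vartheta\Big).
\end{equation}
We will also use the inequality
\begin{equation}\label{series}
  \sum_{k\ge0}\frac{v^k}{(k!)^s}\le\Big(1+\frac1\eta\Big)\exp\big\{s((1+\eta)v)^{1/s}\big\},\qquad v>0 .
\end{equation}
To check it, put $u=((1+\eta)v)^{1/s}$. The $k$-th term equals $(1+\eta)^{-k}(u^k/k!)^s$, and $u^k/k!\le e^u$.

\subsection{Upper bounds in Theorem \ref{th2}}

Take $r=\eta\ep$, $h=2(1-\eta)\ep$ and $m=\lfloor1/(2\ep)\rfloor+1$. Let the word $W$ consist of $n$, the steps $z_1,\dots,z_n$, and the cells containing $\tau_1,\dots,\tau_n$. Let $\psi$ be the time change of Lemma \ref{l:time} for $\mathcal T=\{\tau_1,\dots,\tau_n\}$. The function $Y\circ\psi^{-1}$ is determined by $W$, and $\rho(X,Y\circ\psi^{-1})\le\ep$ by \eqref{XY}. So Lemma \ref{l:renyi} gives, for every $\vartheta\in(0,\al)$,
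\begin{equation}\label{upper}
  R(\ep,\de)\le\frac{1+\al}{\al-\vartheta}\Big(\frac{\vartheta L}\al+\ln Z\Big).
\end{equation}
Note that for $n=k$ there are $\binom{k+m-1}{k}$ possible sequences of cells.
\medskip

\emph{Part (i).} Take $\vartheta=\theta$ from \eqref{deftheta}. We have $\Lambda=O(h^{-\al})$, $d_1^s+d_2^s=D+O(\theta)$ and $D(2\ep)^{s-1-\al s}=Me^{-\theta\ell}$. Therefore \eqref{Pi} implies
\[
  m^{1-s}\Pi\le\frac{1+o(1)}{1-\eta}\,\kappa\,(1+C\theta).
\]
By Lemma \ref{l:theta} the right-hand side is $o(m)$, that is, $m^{-s}\Pi\to0$. By \eqref{word2},
\[
  Z\le\sum_{k\ge0}\binom{k+m-1}{k}(m^{-s}\Pi)^k=(1-m^{-s}\Pi)^{-m},
\]
and so $\ln Z\le(1+o(1))m^{1-s}\Pi$. Substituting this and \eqref{deftheta} into \eqref{upper}, we get
\[
  R(\ep,\de)\le\frac{1+\al}{\al}\,\kappa\,
  \Big[\theta\ell+\frac{\al}{\al-\theta}\Big(1+\frac{1+C\theta+o(1)}{1-\eta}\Big)\Big].
\]
Passing to subsequences, we may assume that $\theta$ converges. If $\theta\to0$, the second term in square brackets tends to $1+(1-\eta)^{-1}$. Otherwise $w\to\infty$ means that $(\al-\theta)\ell\to\infty$, and this term is $o(\theta\ell)$. In both cases, letting $\eta\to0$ gives the upper bound in \eqref{second1}.
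\medskip

\emph{Parts (ii) and (iii).} The binomial theorem gives
\[
  \binom{k+m-1}{k}\le\binom{k+m}{k}\le(1+\eta)^k\Big(1+\frac1\eta\Big)^m .
\]
Together with \eqref{word1} and \eqref{series}, this yields
\begin{equation}\label{Z2}
  \ln Z\le(m+1)\ln\Big(1+\frac1\eta\Big)+s\big((1+\eta)^2\Pi\big)^{1/s}.
\end{equation}

Assume first that $L\ep^\al\to\infty$, and take $\vartheta=\al K/L$. Then $\vartheta\to0$ by \eqref{sizeK}, and $K=(2\ep)^{-\al}(D/\vartheta)^{1+\al}$ by \eqref{defK}. Since $\vartheta\ln\vartheta\to0$, the last term in \eqref{Pi} is equivalent to $((1-\eta)^{-\al}K)^s$.

In part (ii) we have $\Lambda+m=O(\ep^{-\al}+\ep^{-1})=o(K)$ by \eqref{sizeK}. Hence \eqref{upper} and \eqref{Z2} give
\[
  R(\ep,\de)\le\frac{1+\al}{\al}\,K\Big(1+\frac{(1+\eta)^{2(1+\al)}}{(1+\al)(1-\eta)^\al}+o(1)\Big).
\]
Letting $\eta\to0$ gives the upper bound in \eqref{second3}. If $\al<1$ and $L\asymp\ep^{-\beta}$, then $\Lambda+m=O(K)$, and the same inequalities give $R(\ep,\de)\le CK\le C\ep^{-1}$.

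Finally, let $\al\ge1$ and $L=O(\ep^{-\al})$. Take $\vartheta=\al/2$. Then $m$ and $\Pi^{1/s}$ are $O(\ep^{-\al})$, and hence so is $\HH(\ep,\de)$.

\subsection{Upper bound in Theorem \ref{th1}(i)}

Keep $\lambda$, $x$ and the $m_0$ blocks from Section \ref{ss:lower1}; thus $\de=e^{-\lambda(x+o(1))}$. We modify the code so that most steps smaller than $2\ep$ are located only up to a block. Take $r=h=\eta\ep$, and let $m\in[1/\ep,2/\ep]$ be a multiple of $m_0$. Each block is then a union of cells, and $\Lambda=O(\lambda)$.

Call an index $j\in\{1,\dots,n\}$ \emph{light} if $h|z_j|\le2\ep-3r$ and the block of $\tau_j$ contains no other point among $\tau_1,\dots,\tau_n$. Call it \emph{heavy} otherwise. For each light $j$, replace $Y$ on the block of $\tau_j$ by the constant $h(q_{j-1}+q_j)/2$. The resulting function $Y'$ satisfies $\|Y'-Y\|_\infty\le\ep-3r/2$, so $\|X-Y'\|_\infty\le\ep$ by \eqref{XY}.

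Apply Lemma \ref{l:time} to the set of $\tau_j$ with heavy $j$. Then $\rho(X,Y'\circ\psi^{-1})\le\ep$, and $Y'\circ\psi^{-1}$ is determined by
\begin{enumerate}
\item[1)] the word $(n;z_1,\dots,z_n)$;
\item[2)] the blocks of $\tau_1,\dots,\tau_n$, which together with 1) identify the heavy indices;
\item[3)] for each heavy $j$, the cell of $\tau_j$ within its block.
\end{enumerate}

Fix $y>\varphi(x)$. We discard three events of probability $o(\de)$.

First, let $k_0=\lceil C_1\lambda\rceil$ with a sufficiently large $C_1>x$. By \eqref{word0},
\[
  \prob(n\ge k_0)\le(e\Lambda/k_0)^{k_0}\le e^{-k_0}=o(\de).
\]

Second, $\prob(\sigma_j\le1/m_0)\le\Lambda/m_0\to0$. The probability that more than $\eta\lambda$ of the variables $\sigma_1,\dots,\sigma_{k_0}$ are at most $1/m_0$ is therefore bounded by $2^{k_0}(\Lambda/m_0)^{\eta\lambda}=o(\de)$. Outside these two events, at most $2\eta\lambda$ of the points $\tau_1,\dots,\tau_n$ share a block with another one.

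Third, $h|z_j|>2\ep-3r$ implies $|\Delta X(\tau_j)|>(2-5\eta)\ep$. The number of such jumps of $X$ is Poisson with mean $\gamma\lambda$, where now $\gamma=(1-5\eta/2)^{-\al}$. For small $\eta$ we have $\gamma<y$ and $\gamma I(y/\gamma)>x$. By Chernoff's bound this number exceeds $y\lambda$ with probability at most $e^{-\lambda\gamma I(y/\gamma)}=o(\de)$.

Outside the three events, $n<k_0$ and there are at most $(y+2\eta)\lambda$ heavy indices. Apply Lemma \ref{l:renyi} to the word 1), with $\vartheta=\al/2$ and with $\de/2$ in place of $\de$. By \eqref{word1}, \eqref{Pi} and \eqref{series} we have $\ln Z=O(\lambda)$. So, with probability at least $1-\de/2$, this word lies in a fixed set of cardinality $e^{O(\lambda)}$. Given the word, there are at most $2^{k_0+m_0}$ possibilities for 2), and then at most $(m/m_0)^{(y+2\eta)\lambda}$ for 3). The total discarded probability is eventually less than $\de$. Consequently,
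\begin{align*}
  \HH(\ep,\de)&\le O(\lambda+m_0)+(y+2\eta)\lambda\ln\frac m{m_0}\\
  &=(y+2\eta)\,\lambda\,(1-\al)|\ln\ep|\,(1+o(1)).
\end{align*}
Letting $\eta\to0$ and $y\downarrow\varphi(x)$ completes the proof of Theorem \ref{th1}(i).

\subsection{Completion of the proofs}

\begin{proof}[Proof of \eqref{second2}]
If $\theta\ell\ge c$ along a subsequence, then \eqref{deftheta} gives $L=O(M\ell^2)$ along it, contrary to the assumption. So $\theta\ell\to0$. Then $\kappa\sim M/\theta$ and $L\sim\al M/\theta^2$, whence $\kappa\sim(ML/\al)^{1/2}$. Substituting this into \eqref{second1} finishes the proof of Theorem \ref{th2}.
\end{proof}

Adding or subtracting the function $t\mapsto at$ is a Lipschitz map of $(\D,\rho)$ with constant $1+|a|$. Hence, if $\HH_0$ denotes the entropy for $a=0$,
\begin{equation}\label{drift}
  \HH_0\big((1+|a|)\ep,\de\big)\le\HH(\ep,\de)\le\HH_0\Big(\frac{\ep}{1+|a|},\de\Big).
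\end{equation}

\begin{proof}[Proof of Theorem \ref{th1}(ii)]
Put $\Gamma:=(1-\al)|\ln\ep|/\ln(\ep^\al L)$. The maximum in \eqref{first} equals $\max\{1/\al,\Gamma-1\}$. It changes by a factor $1+o(1)$ when $\ep$ is multiplied by a constant, so by \eqref{drift} we may take $a=0$. We may also assume that $L\ep^\beta$ has a limit in $[0,\infty]$.

If this limit is not zero, parts (ii) and (iii) of Theorem \ref{th2} give $R=O(K)=o(L)$. Eventually $\ep L\ge1$, so the maximum equals $1/\al$, and \eqref{first} holds.

If the limit is zero, then \eqref{second1} and \eqref{kappa} give
\[
  \frac RL\sim\frac{1+\al}{\al}\cdot\frac{2+\theta\ell}{w},\qquad
  \ln(\ep^\al L)=(\al-\theta)\ell+\ln\frac w\theta+O(1).
\]
Note that $(1-\al)|\ln\ep|\sim(1+\al)\ell$. We may assume that $\theta$ converges. If $\theta\to0$, then $R=o(L)$ and $\limsup\Gamma\le(1+\al)/\al$, which proves \eqref{first}. Otherwise $w\sim(\al-\theta)\ell\sim\ln(\ep^\al L)$ and $\Gamma\sim(1+\al)/(\al-\theta)$. Therefore
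\[
  \frac{\HH(\ep,\de)}L\sim\frac1\al+\frac{(1+\al)\theta}{\al(\al-\theta)}
  =\frac{1+\theta}{\al-\theta}\sim\Gamma-1 .
\]
Since $(1+\theta)/(\al-\theta)\ge1/\al$, this proves \eqref{first} again.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Sufficiency follows from Theorem \ref{th1}(i) and \eqref{drift}. Suppose that $L\ep^\al\to\infty$ along a subsequence. The entropy is non-decreasing in $L$ and $\varphi(\infty)=\infty$, so the same two facts show that $\HH(\ep,\de)/(\ep^{-\al}|\ln\ep|)\to\infty$ along it.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
The map $f\mapsto-f$ is an isometry of $\D$, which proves sufficiency. Conversely, Theorem \ref{th2}(ii) with fixed $\ep$ recovers $\al$ and $D$ from $\HH$, and Theorem \ref{th1}(i) recovers $d_1+d_2$. The function $p\mapsto p^{1/(1+\al)}+(1-p)^{1/(1+\al)}$ is strictly increasing on $[0,1/2]$. Hence these numbers determine the unordered pair $\{d_1,d_2\}$, and thus the law of the process up to sign.
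\end{proof}

\section{Proofs of lemmas}\label{s:lemmas}

\subsection{Proof of Lemma \ref{l:words}}

The variable $S(1)$ has a density bounded by $C(1+|u|)^{-1-\al}$, see \cite[Section 14]{Sato}. By self-similarity, the density $p_t$ of $S(t)$ satisfies
\begin{equation}\label{pt}
  p_t(u)\le C/|u|,\qquad t>0,
\end{equation}
and $\prob(|S(t)|\ge u)\le Ctu^{-\al}$. Etemadi's maximal inequality \cite{Etemadi} then gives
\begin{equation}\label{sup}
  \prob\Big(\sup_{[0,t]}|S|\ge u\Big)\le Ctu^{-\al},\qquad t,u>0 .
\end{equation}

If $\sigma_1=t$ and $X$ is continuous at $t$, then $|X(t)|=r$. For a fixed $t$ this has probability zero. So $\sigma_1$ has no atoms, and neither has any $\tau_j$, $j\ge1$. This proves the first claim.

Next we show that
\begin{equation}\label{sigma}
  \prob(\sigma_1\in Q)\le\Lambda|Q|
\end{equation}
for intervals $Q=[0,t]$, and for all intervals $Q$ if $\al<1$ and $a=0$. Here $|Q|$ is the length. For $Q=[0,t]$, the bound follows from \eqref{sup} with $u=r/2$ when $|a|t\le r/2$. When $|a|t>r/2$, it is trivial provided that $C_0\ge2$. Now let $\al<1$ and $a=0$. The Markov property at time $t$, \eqref{sup} and \eqref{pt} give
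\begin{align*}
  \prob(t<\sigma_1\le t+v)
  &\le Cv\,\E\big[(r-|S(t)|)^{-\al};\,|S(t)|<r\big]\\
  &\le Cv\Big((r/2)^{-\al}+\frac Cr\int_0^{r/2}u^{-\al}du\Big)\le C_0vr^{-\al}.
\end{align*}

For the same intervals $Q$ and all $z\in\Z$ we claim that
\begin{equation}\label{onestep}
  \prob(\sigma_j\in Q,\ z_j=z\mid\FF_{\tau_{j-1}})\le\pi(z)|Q| .
\end{equation}
For $|z|\le2$ this follows from \eqref{sigma} and the strong Markov property. Let $z\ge3$; the case $z\le-3$ is symmetric. Given $\FF_{\tau_{j-1}}$, the equality $z_j=z$ means that $X(\tau_j)-X(\tau_{j-1})$ belongs to a known interval $E\subset[(z-1)h,\infty)$ of length $h$. So we must bound $\prob(\sigma_1\in Q,\ X(\sigma_1)\in E)$. As $|X(\sigma_1-)|\le r\le h$, this event requires a jump from $[-r,r]$ into $E$ at some instant in $Q$. By the compensation formula \cite[Chapter O]{Bertoin}, the expected number of such jumps is at most
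\[
  |Q|\sup_{|u|\le r}\nu(E-u)\le|Q|\,h\,d_1((z-2)h)^{-1-\al}=\pi(z)|Q| .
\]
This proves \eqref{onestep}. The increments after $\tau_{j-1}$ are independent of $\FF_{\tau_{j-1}}$, so $Q$ in \eqref{onestep} may be $\FF_{\tau_{j-1}}$-measurable.

Applying \eqref{onestep} successively with $Q=Q_j-\tau_{j-1}$ gives \eqref{word2}. Next, let
\[
  P_k(t):=\prob(\tau_k\le t,\ z_j=v_j\text{ for }j\le k),\qquad P_0(t):=1 .
\]
By \eqref{onestep} with $Q=[0,t-\tau_{k-1}]$,
\[
  P_k(t)\le\pi(v_k)\,\E\big[(t-\tau_{k-1})_+;\ z_j=v_j\text{ for }j<k\big]
  =\pi(v_k)\int_0^tP_{k-1}(u)\,du .
\]
Induction gives \eqref{word1}. The same induction based on \eqref{sigma} gives \eqref{word0}. \qed

\subsection{Proof of Lemma \ref{l:time}}

Around the midpoint of each cell take the interval of half-length
\[
  \min\Big\{\ep-\frac1{2m},\ \frac1{4m}\Big\}>0 .
\]
If the cell contains $k$ points of $\mathcal T$, send them, in their order, to the $k$ points that divide this interval into $k+1$ equal parts. Keep the endpoints of the cells fixed and interpolate linearly. This defines a time change $\psi$ for which $\psi(\mathcal T)$ depends only on the numbers $k$. Every node of the interpolation moves by at most $\ep$, and hence so does every point of $[0,1]$. \qed

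\subsection{Proof of Lemma \ref{l:renyi}}

Define $p$ by $Zp^{1-s}=\de$, and let $\mathcal W:=\{\omega:\prob(W=\omega)>p\}$. Then $\prob(W\notin\mathcal W)\le Zp^{1-s}=\de$ and $|\mathcal W|\le Zp^{-s}$. The latter inequality reads
\[
  \ln|\mathcal W|\le\frac{sL+\ln Z}{1-s}.
\]
It remains to note that
\[
  \frac1{1-s}=\frac{1+\al}{\al-\vartheta},\qquad
  \frac s{1-s}=\frac1\al+\frac{1+\al}{\al-\vartheta}\cdot\frac\vartheta\al .
\]
The lemma is proved. \qed

\section{Further research directions}\label{s:further}

\subsection{The boundary $L\asymp\ep^{-\beta}$}

On this boundary Theorem \ref{th2}(iii) gives only orders of growth. For $\al<1$ the relevant paths have a bounded average number of large jumps per cell, and we do not expect either of the bounds $(2\ep)^k$ and $1/k!$ for the volume of admissible instants to be sharp. It would be interesting to find the limit of $\ep R(\ep,\de)$, if it exists, when $L\ep^\beta$ tends to a finite positive number.

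\subsection{The role of the drift}

The constants in Theorem \ref{th1}(i) and Theorem \ref{th2}(i) are proved only for $a=0$. When $a\ne0$, moving a jump in time also changes the level from which it starts, and the constants may depend on $|a|$. We do not know whether Corollary \ref{cor2} can be extended so as to recover $|a|$. Asymmetric Cauchy processes raise a related question, since their effective drift at scale $\ep$ grows like $|\ln\ep|$.

\begin{thebibliography}{99}
\small

\bibitem{AD}
F. Aurzada, S. Dereich, The coding complexity of L\'evy processes, \emph{Found. Comput. Math.}, 2009, {\bf 9}, 359--390; arXiv:0707.3040.

\bibitem{ADSV}
F. Aurzada, S. Dereich, M. Scheutzow, and C. Vormoor, High resolution quantization and entropy coding of jump processes, \emph{J. Complexity}, 2009, {\bf 25}, 163--187; arXiv:0712.0964.

\bibitem{Bertoin}
J. Bertoin, L\'evy processes, Cambridge University Press, Cambridge, 1996.

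\bibitem{CK}
I. Csisz\'ar, J. K\"orner, Information theory: coding theorems for discrete memoryless systems, 2nd ed., Cambridge University Press, Cambridge, 2011.

\bibitem{Etemadi}
N. Etemadi, On some classical results in probability theory, \emph{Sankhy\=a Ser. A}, 1985, {\bf 47}, 215--221.

\bibitem{Kazi}
K. Kazi, On the $\ep$-entropy of stable processes, \emph{J. Math. Soc. Japan}, 1974, {\bf 26}, no.~2.

\bibitem{KL}
V.O. Khamzin, M.A. Lifshits, Estimates of $mm$-entropy of a stable L\'evy process, preprint, 2026, arXiv:2605.28204.

\bibitem{Marton}
K. Marton, Error exponent for source coding with a fidelity criterion, \emph{IEEE Trans. Inform. Theory}, 1974, {\bf 20}, 197--199.

\bibitem{PosRod}
E.C. Posner, E.R. Rodemich, Epsilon entropy and data compression, \emph{Ann. Math. Statist.}, 1971, {\bf 42}, 2079--2125.

\bibitem{Sato}
K. Sato, L\'evy processes and infinitely divisible distributions, Cambridge University Press, Cambridge, 1999.

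\bibitem{Shannon}
C.E. Shannon, A mathematical theory of communication, \emph{Bell Syst. Techn. J.}, 1948, {\bf 27}, 379--423, 623--656.

\bibitem{VerLif}
A.M. Vershik, M.A. Lifshits, On $mm$-entropy of a Banach space with a Gaussian measure, \emph{Theor. Probab. Appl.}, 2023, {\bf 68}, 431--439.

\bibitem{VerVepZat}
A.M. Vershik, G.A. Veprev, and P.B. Zatitskii, Dynamics of metrics in measure spaces and scaling entropy, \emph{Russian Math. Surveys}, 2023, {\bf 78}, 443--499.

\end{thebibliography}
\end{document}
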